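# Soft Updating Without a Soft Limit: Log-Periodic Equilibrium Selection on an Open Set of Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft Decentralized Expected SARSA moves each agent's Q-values a fraction $\alpha$ of the way to a best-response target, and skips the update with probability $\lambda$. In a repeated Prisoner's Dilemma, its large-batch dynamics select equilibria according to a deterministic flow when $\alpha$ is small. We study how far this description extends. In every stochastic game without tied target Q-values, the flow bounds the selection probabilities from above and below as $\alpha\to0$. The bounds coincide if the flow almost surely reaches an equilibrium. Otherwise there need not be a limit. For every $\eta>0$ and every compact interval of inertias in $(0,1)$, we construct an open set of two-player, single-state games with two equilibria and an acyclic best-response graph. In each of them, the probability of selecting a given equilibrium swings between $\eta$ and $1-\eta$ infinitely often as $\alpha\to0$. Outside short transition windows, the favored equilibrium is a periodic function of $\log(\alpha\lambda)$.

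## 1 Introduction

A convergence theorem for multiagent learning leaves open which equilibrium is learned. When agents jump to best responses, the answer is an absorption probability of a finite Markov chain. When they adjust their Q-values gradually, the process has a continuous state, and it is natural to approximate it by a differential equation.

Martucci et al. (2026) take this route for Soft Decentralized Expected SARSA (SDES). They prove convergence in weakly acyclic games. For a two-state Prisoner's Dilemma, they bound the basins of attraction in the *soft-update limit*, where the learning rate $\alpha$ and the inertia $\lambda$ are small. Their bounds depend only on the differences between target Q-values, which they call the *Q-value spectrum*. Their simulations also show no effect of $\lambda$ at the smallest $\alpha$. They ask when this picture extends to other games.

In this paper, we show that the picture can fail completely, and on an open set of games. Our games have two players, one state and two strict equilibria, and every best-response path ends within four steps. Yet, for $\lambda$ in a prescribed compact interval, the basins have no limit as $\alpha\to0$. Reducing $\alpha$ by a fixed factor moves almost all of the probability from one equilibrium to the other, and reducing it again moves the probability back. Changing $\lambda$ has the same effect, however small $\alpha$ is.

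We also prove what survives in general. The flow correctly predicts the outcome from almost every initial condition that it carries to an equilibrium. Our examples show that no general bound can say more about the remaining initial conditions.

### 1.1 Related Work

**Policy Revision and Equilibrium Selection.** SDES builds on Decentralized Q-learning (Arslan and Yüksel, 2017), whose selection probabilities are computed by Altabaa et al. (2023). With one state, its idealized dynamics are close to fading-memory fictitious play with inertia (Marden et al., 2009). The cycle in our games is modeled on Shapley (1964). Wang and Wu (2026) show how exploration rules determine stochastically stable equilibria under a different learning rule.

**Basins of Attraction.** Hirota (2026) constructs games whose basin probabilities under replicator dynamics and multiplicative weights are noncomputable. His preparation strategies serve the same purpose as our start actions. His results concern computing a well-defined probability, whereas ours concerns the existence of a limit. The volume argument in Proposition 1 is of the kind used for potential games by Swenson et al. (2018).

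**Noise-Induced Cycling.** The mechanism behind our example is known for planar diffusions. Their exit location through an unstable periodic orbit rotates in proportion to the logarithm of the noise level. Day (1994) studied this effect, called cycling, and Maier and Stein (1996) found the related oscillation of the escape rate. Berglund and Gentz (2014) determined the exit profile. These results do not cover our process, which is discrete, has discontinuous drift and is driven only by inertia. We prove the required estimates directly. To our knowledge, no earlier work shows that the basins of soft updating can fail to converge.

### 1.2 Contributions

1. Proposition 1 bounds the small-$\alpha$ basins by those of the flow in every non-degenerate stochastic game, uniformly in $\lambda$.
2. Theorem 2 gives an open set of games whose basins oscillate with $\log(\alpha\lambda)$, for $\lambda$ in a prescribed compact subinterval of $(0,1)$. In these games both bounds of Proposition 1 are attained up to $\eta$.
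3. Corollary 3 transfers the selection pattern to SDES itself, with a batch size that may depend on $\alpha$ and the horizon.

## 2 Setting

### 2.1 Notation and Definitions

Consider a finite stochastic game with discount factor $\gamma\in[0,1)$ and rewards bounded by $R_{\max}$. Each agent plays the $\epsilon$-greedy policy $\pi_i$ of its Q-table $q_i$, for a fixed $\epsilon\in(0,1)$. Its *target* $q_i^{\pi_{-i}}$ is the Q-table of its optimal $\epsilon$-greedy reply to the other agents. Best responses and equilibria are understood within the class of $\epsilon$-greedy policies. An edge of the *best-response graph* lets one agent who is not best responding switch to a best response.

A game is *non-degenerate* if the entries of every $q_i^{\pi_{-i}}(s,\cdot)$ are distinct. Martucci et al. assume this in their convergence proof.

**Definition (Soft inertial dynamics).** All Q-values start independent and uniform on $[-Q,Q]$, where $Q=R_{\max}/(1-\gamma)$. After each batch, each agent independently stays inert with probability $\lambda$, and otherwise performs the update
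$$q_i\leftarrow(1-\alpha)q_i+\alpha\,q_i^{\pi_{-i}}.\tag{1}$$

In a non-degenerate game an equilibrium $\pi$ is never left. Its *basin* $\mathrm{BoA}_{\alpha,\lambda}(\pi)$ is the probability of reaching it. On a bounded set of games we fix one common value of $R_{\max}$. SDES is the same process with the target replaced by an Expected SARSA estimate from a batch of $K$ steps.

The associated *flow* is
$$\dot q_i=q_i^{\pi_{-i}}-q_i.\tag{2}$$
Put $\beta=-\log(1-\alpha)$. An agent's *clock* is $\beta$ times the number of updates it has made. While the policy profile is fixed, each agent follows (2) exactly, as measured by its own clock.

### 2.2 Illustrative Environment

Our games have one state. Let $A_b$ be the vector of expected rewards of player 1's actions against the $\epsilon$-greedy policy with base action $b$. Define $B_a$ likewise for player 2. The map from rewards to these vectors is linear and invertible, so we may prescribe them freely. The targets equal $A_b$ and $B_a$ up to multiples of the all-ones vector. These multiples never affect a policy, and we drop them.

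Player 1 has *core actions* $a_1,\dots,a_4,a'$, and player 2 has core actions $b_1,\dots,b_4,c_1,\dots,c_4$. Indices are taken modulo 4. Each player also has $M$ *start actions*. The parameters $\mu$ and $M$ are large, and $y,r,m,\delta,\kappa$ are small. Set
$$L=\log\frac2{1+y},\qquad \tau=\log\frac{1+y}{2y},\qquad \chi=\frac{1-y^3}{1-y^4}.$$

*The cycle.* Let
$$A_{b_n}(a_n,a_{n+1},a_{n+2},a_{n+3})=(-y,\;y,\;\mu-1,\;y^2-\mu/y),$$
$$B_{a_n}(b_{n-1},b_n,b_{n+1},b_{n+2})=(-y,\;1,\;0,\;0).$$
The flow then has a periodic orbit, verified in Appendix A. One *lap* consists of rounds $n=1,\dots,4$. Round $n$ has a short stage of length $L$ at $(a_n,b_{n-1})$, followed by a long stage of length $\tau$ at $(a_n,b_n)$.

*The timers.* Let $B_{a'}=B_{a_1}$ and
$$B_{a_k}(c_n)=B_{a_k}(b_n)+\chi ye^{-r}-\mathbf 1\{k\ne n\},$$
$$A_{b_k}(a')=A_{b_k}(a_4)+\tfrac12\big(\chi e^{-\tau-m}-\mathbf 1\{k\ne4\}\big).$$
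Thus player 2 leaves the cycle for $c_n$ if round $n$ runs late by $r$. Player 1 ends round 4 with $a'$ if its long stage runs late by $m$. Against $c_1$ and $c_2$, action $a_1$ earns 1. Against $c_3$ and $c_4$, action $a_3$ earns 1. The other core actions earn 0 in these cases.

*The start.* Let $q^*$ be the core Q-values on the orbit at the beginning of round 1. Obtain $q^\circ$ by adding $2\mu m$ to the entry of $a_2$ and $m^2$ to the entry of $a_1$. Against a start action, the core actions earn $q^\circ$. Player 1's start actions then earn $q^\circ_1(a_1)-\delta$, and player 2's earn $q_2^\circ(b_4)+\delta$. Against a core action, every start action earns 1 less than the worst core action.

Let $\mathcal U$ be the set of non-degenerate games whose vectors $A_b,B_a$ differ from these by less than $\kappa$ in every entry. It is open and nonempty. Its equilibria will be $\pi^+=(a_3,c_3)$ and $\pi^-=(a_1,c_1)$.

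## 3 Results

We first state the general bounds, then the example that shows their sharpness.

### 3.1 What the Flow Determines

**Proposition 1 (Flow bounds).** *In a non-degenerate stochastic game, the flow (2) is defined for all time from almost every initial condition. Let $\mathrm{BoA}_0(\pi)$ be the probability that it reaches the equilibrium $\pi$, and let $u$ be the probability that it reaches no equilibrium. Then*
$$\mathrm{BoA}_0(\pi)\le\liminf_{\alpha\to0}\inf_{\lambda\in(0,1)}\mathrm{BoA}_{\alpha,\lambda}(\pi)\le\limsup_{\alpha\to0}\sup_{\lambda\in(0,1)}\mathrm{BoA}_{\alpha,\lambda}(\pi)\le\mathrm{BoA}_0(\pi)+u.$$

The proof is in Appendix B.1. If $u=0$, the soft-update limit exists and does not depend on the inertia.

### 3.2 Failure of the Soft-Update Limit

**Theorem 2 (Log-periodic selection).** *Fix $\epsilon\in(0,1)$, $\gamma\in[0,1)$ and $\eta\in(0,1/4)$. There is a constant $\bar\Lambda=\bar\Lambda(\eta)$ with the following property. For every $\lambda_0\in(0,1/2)$, there are $\alpha_0>0$ and a nonempty open set $\mathcal U$ of non-degenerate two-player, single-state games with $O(1/\eta)$ actions, such that each game in $\mathcal U$ satisfies (i) and (ii).*

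*(i) It has exactly two equilibria, $\pi^+$ and $\pi^-$. Every path in its best-response graph has at most four edges.*

*(ii) There are constants $\nu>0$ and $\Lambda\in(1,\bar\Lambda)$ such that, for all $\alpha\le\alpha_0$ and $\lambda\in[\lambda_0,1-\lambda_0]$, the fractional part $\theta$ of $\log(\nu\alpha\lambda)/\log\Lambda$ satisfies*
$$\theta\in[\eta,\tfrac12-\eta]\ \Longrightarrow\ \mathrm{BoA}_{\alpha,\lambda}(\pi^+)\ge1-\eta,$$
$$\theta\in[\tfrac12+\eta,1-\eta]\ \Longrightarrow\ \mathrm{BoA}_{\alpha,\lambda}(\pi^-)\ge1-\eta.$$

For each such $\lambda$, both equilibria therefore satisfy
$$\liminf_{\alpha\to0}\mathrm{BoA}_{\alpha,\lambda}(\pi^\pm)\le\eta,\qquad\limsup_{\alpha\to0}\mathrm{BoA}_{\alpha,\lambda}(\pi^\pm)\ge1-\eta.$$
So the same game attains both outer bounds of Proposition 1 up to $\eta$. If $\lambda_0\le1/(2\bar\Lambda)$, then at every fixed $\alpha\le\alpha_0$ the choice of inertia alone can select either equilibrium with probability at least $1-\eta$.

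*Proof sketch.* The full proof is in Appendices B.2–B.5.

*Within each lap.* The orbit has one unstable coordinate $w$, which a lap multiplies by $\Lambda\approx\mu^4$. When $w$ is negative, round 4 runs late, and the action $a'$ resets $w$ to about $-m$. When $w$ is positive, rounds 1 and 3 run late. Whichever of them first exceeds the allowance $r$ decides the equilibrium.

*Across laps.* The start actions place the process at $w\approx-m$. It stays on the negative side until a rare run of inertia draws carries it across the orbit. Conditioned on this event, the effective overshoot is of order $\alpha\lambda/m$. It then grows geometrically until a timer fires. The deciding round is therefore determined by $\log(\alpha\lambda)$ modulo $\log\Lambda$.

**Corollary 3 (Finite batches).** *Fix a game in $\mathcal U$ and parameters for which Theorem 2 gives $\mathrm{BoA}_{\alpha,\lambda}(\pi)\ge1-\eta$. Run SDES with its visit counters reset at every batch. For every sufficiently large $n$ there is $K_n$ such that, if $K\ge K_n$, the agents play $\pi$ in batch $n$ with probability at least $1-2\eta$.*

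The proof is in Appendix B.6.

## 4 Discussion

*The Q-value spectrum.* The spectrum determines the flow, and Proposition 1 justifies the flow as a selection rule when $u=0$. Theorem 2 shows that weak acyclicity cannot replace this condition. Neither can acyclicity of the best-response graph, even for generic payoffs. In our games no formula gives the limiting basins, because they do not exist.

*Inertia.* Inertia slows both agents equally on average. It also makes their clocks differ, with variance proportional to $\alpha\lambda$. Although this variance vanishes, its logarithm decides the outcome.

*Welfare.* Adding a large constant to every entry of $A_{c_3}$ and $B_{a_3}$ makes $\pi^+$ better than $\pi^-$ for both players. It changes no Q-value difference, so the proof still applies. An efficient outcome at one small learning rate thus need not persist at smaller ones.

*Limitations.* The games are constructed, and $\mathcal U$ and $\alpha_0$ may be very small. The deciding event has probability exponentially small in $1/\alpha$, so the effect concerns very long horizons. The set $\mathcal U$ depends on $\lambda_0$, and we do not analyze $\lambda\to0$ within one game. The batch size is sent to infinity first. None of our results contradicts the Prisoner's Dilemma bounds of Martucci et al.

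## 5 Conclusion

In non-degenerate games, the flow describes equilibrium selection at small learning rates wherever it reaches an equilibrium. Beyond that, the selection probabilities can oscillate through almost the whole unit interval, on an open set of two-player games. It remains open whether this can also happen in common-interest stochastic games or in the Prisoner's Dilemma with longer memory.

## Appendix A. Q-values on the Periodic Orbit

Here the game is unperturbed. Write $e(a)$ for the unit vector of action $a$. Let $V_n$ have entries $(0,-1,-\mu/y,-y)$ at $(a_n,a_{n+1},a_{n+2},a_{n+3})$. On these actions $A_{b_n}=V_{n+1}-yV_n$. Note that $e^{-L-\tau}=y$.

While $b_n$ is played, $q_1$ moves along the segment from $(1-y)V_n$ to $(1-y)V_{n+1}$. The gap $q_1(a_{n+1})-q_1(a_n)$ starts at $-(1-y)$ and has target $2y$, so it vanishes after time $\tau$. At both endpoints, $a_{n+2}$ is below $a_{n+1}$ and $a_{n+3}$ is below $a_n$. Hence neither is ever greedy on this segment.

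While $a_n$ is played, player 2's values for $b_1,\dots,b_4$ move from $(1-y)e(b_{n-1})$ to $(1-y)e(b_n)$. The gap $q_2(b_n)-q_2(b_{n-1})$ starts at $-(1-y)$ and has target $1+y$, so it vanishes after time $L$.

For the timers, the identity $\chi=1-y^3+\chi y^4$ gives the periodic solutions
$$q_2(c_n)-q_2(b_n)=\chi(ye^{-r}-e^{-t}),\qquad q_1(a')-q_1(a_4)=\tfrac12\chi(e^{-\tau-m}-e^{-t}).\tag{3}$$
The first formula holds at time $t$ after $a_n$ is adopted, while it is played. The second holds likewise for $b_4$. At all other times these differences decrease.

Now set $r=m=0$. Action $c_n$ is below $b_n$ except at the end of round $n$. While $b_4$ is played,
$$q_1(a')-q_1(a_4)=\frac{\chi}{2(1+y)}\big(q_1(a_1)-q_1(a_4)\big),$$
so $a'$ is below $a_1$ or $a_4$ except when all three tie. While $b_1$ is played, $a'$ is below $a_1$ at both endpoints. While $b_2$ or $b_3$ is played, it is below $a_4$.

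After each switch, every action that was tied with the greedy one has a strictly lower target. Consequently, for small $r$ and $m$, a nearby path in a nearby game can depart from the eight stages in only two ways. Player 2 may adopt $c_n$ near the end of round $n$, or player 1 may adopt $a'$ near the end of round 4. We call a lap *regular* if neither happens.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Let $d$ be the total number of Q-values. Let $\Sigma$ be the union of the pairwise intersections of distinct tie hyperplanes $\{q_i(s,a)=q_i(s,a')\}$.

Consider a point on exactly one tie hyperplane, belonging to agent $i$. Nearby, the other agents' policies are constant, and hence so is $i$'s target. By non-degeneracy, the flow crosses the hyperplane transversally and is unique in both time directions. Locally, $q_i(t)$ is $e^{-t}q_i(0)$ plus a constant, and $q_{-i}(t)$ is $e^{-t}q_{-i}(0)$ plus a Lipschitz function of $q_i(0)$. So, on trajectories that avoid $\Sigma$, the time-$t$ map is injective and multiplies volume by $e^{-dt}$.

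Trajectories stay in $[-Q,Q]^d$ and have bounded speed. Each therefore continues, with isolated crossings, until the time $T$ at which it reaches $\Sigma$. The points with $jh<T\le(j+1)h$ are mapped at time $jh$ into an $O(h)$-neighborhood of $\Sigma$. That neighborhood has volume $O(h^2)$. Summing over $j\le t/h$ shows that $\{T\le t\}$ has volume $O(h)$ for every $h>0$. Hence $T=\infty$ almost everywhere.

After $\lfloor t/(\beta(1-\lambda))\rfloor$ batches, each clock has mean $t+O(\beta)$ and variance at most $\beta t$. By Kolmogorov's inequality, the clocks converge to $t$ in probability, uniformly on bounded intervals and in $\lambda$.

Suppose that the flow reaches $\pi$ after finitely many transversal crossings. By induction over these crossings, the process reproduces each of them with vanishing error. It thus reaches $\pi$ with probability tending to one. Dominated convergence gives the lower bound. Applying the lower bound to all other equilibria gives the upper bound. ∎

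### B.2 Coupling the Clocks

From now on $\lambda\in[\lambda_0,1-\lambda_0]$ and $\sigma^2=\beta\lambda$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Lemma 4.** *Let $k'$ be one player's number of updates up to and including the batch of the other player's $k$-th update. Suppose $t=\beta k$ lies in a fixed compact subset of $(0,\infty)$. Then $k'$ can be realized as a function of $k$ and a standard normal $Z\in\mathbb R^2$ so that, whenever $\zeta=\sigma Z$ lies in a fixed small ball,*
$$\beta k'=t+\xi(t,\zeta)+O(\beta),\qquad \xi(t,\zeta)=\sqrt t\,(\zeta^1+\zeta^2)+O(|\zeta|^2).$$
*The function $\xi$ is smooth and independent of $\beta$. All bounds are uniform in $\lambda$.*

*Proof.* Put $p=1-\lambda$ and
$$\psi(z)=\operatorname{sgn}(z-p)\Big(2z\log\frac zp+2(1-z)\log\frac{1-z}{\lambda}\Big)^{1/2}.$$
This function is analytic near $p$, with $\psi'(p)=(p\lambda)^{-1/2}$. Zubkov and Serov (2013) prove that $X_n\sim\mathrm{Bin}(n,p)$ satisfies
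$$\Phi\big(\sqrt n\,\psi(j/n)\big)\le\mathbb P(X_n\le j)\le\Phi\big(\sqrt n\,\psi((j+1)/n)\big),\qquad1\le j\le n-2.$$

Let $T$ be the batch of the $k$-th update, so that $\mathbb P(T\le n)=1-\mathbb P(X_n\le k-1)$. Put $\tilde\psi(z)=-\sqrt z\,\psi(1/z)$, which has derivative $p/\sqrt\lambda$ at $1/p$. Given $T$, the count $k'$ is $\mathrm{Bin}(T,p)$. Realize $T$ and $k'$ as the $\Phi(Z^1)$- and $\Phi(Z^2)$-quantiles of their respective laws. The inequalities above give
$$T=k\,\tilde\psi^{-1}(Z^1/\sqrt k)+O(1),\qquad k'=T\,\psi^{-1}(Z^2/\sqrt T)+O(1).$$
Composing these gives $k'=k\Psi(Z/\sqrt k)+O(1)$, with $\Psi$ smooth and $\Psi(z)=1+\sqrt\lambda(z^1+z^2)+O(|z|^2)$. Substitute $Z/\sqrt k=\zeta/\sqrt{\lambda t}$. ∎

### B.3 One Lap

**Conventions.** Given $\eta$, we fix the parameters in the order $M,\mu,y,r,m,\delta,\kappa,\alpha$. Each is taken sufficiently extreme given the earlier ones, and $\mu\ge100$. The choices of $M$, $\mu$ and $y$ do not depend on $\lambda_0$. Constants $C$ depend only on $\mu,y,\lambda_0$. The symbol $o(1)$ denotes a quantity that these choices make arbitrarily small for fixed $\mu$. For example, $Cr$ and $Cm/r$ are $o(1)$. All estimates are uniform over $\mathcal U$ and $\lambda$.

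**The lap map.** In each stage one player, the mover, has a gap $h<0$ with target $\bar h>0$. The gap closes after time $t=\log(1-h/\bar h)$ on the mover's clock. Let the other player's clock advance by $t+\xi(t,\zeta)$, with a fresh pair of normals for each stage.

Composing the eight stages defines a smooth map $F(q,\zeta)$ of the core Q-values and $\zeta\in\mathbb R^{16}$. By Lemma 4, a regular lap that starts near $q^*$ with small $\zeta$ ends at $F(q,\zeta)+O(\beta)$.

**Linearization.** We compute the derivative of $F$ at $(q^*,0)$ in the unperturbed game, in the limit $y\to0$. Let
$$f_n=\mu\big(e(a_{n+1})-e(a_{n+2})\big),$$
with the entry of $a'$ set equal to that of $a_4$. Let $\xi_n$ be the linear part of the clock noise in the short stage of round $n$. It equals $\sqrt{\log2}$ times the sum of that stage's two noise coordinates.

The length of the short stage changes by $dL_n=-\frac12(dq_2(b_n)-dq_2(b_{n-1}))$. At its end, the velocity of $q_1$ is $y(V_n-V_{n-1})\to f_n$. So $dq_1$ becomes $\frac12dq_1+f_n(dL_n+\xi_n)$.

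In terms of this new displacement, the length of the long stage changes by $d\tau_n=-(dq_1(a_{n+1})-dq_1(a_n))$. The long stage multiplies earlier displacements by $e^{-\tau}\to0$. At its end, the velocity of $q_1$ tends to $2f_{n+1}$. The velocity of $q_2$ is $O(y)$, which also removes the effect of its clock noise, since $y\sqrt\tau\to0$. Round $n$ therefore ends with
$$dq=(2f_{n+1},0)\,d\tau_n.\tag{4}$$

Define
$$\omega(dq)=\tfrac12\big(dq_2(b_1)-dq_2(b_4)\big)-\tfrac1{2\mu}\big(dq_1(a_2)-dq_1(a_1)\big).$$
The formulas above yield
$$d\tau_1=\mu(\omega(dq)-\xi_1),\qquad d\tau_{n+1}=-\mu(d\tau_n+\xi_{n+1}).\tag{5}$$
The limiting derivative thus has rank one. Its range is spanned by $e^*=(-2f_1,0)$, with $\omega(e^*)=1$. It sends $\omega$ to
$$-d\tau_4=\mu^4\big(\omega-\xi_1+\xi_2/\mu-\xi_3/\mu^2+\xi_4/\mu^3\big).$$

For small $y$, the fixed point is therefore hyperbolic. It persists as a fixed point $\bar q=q^*+O(C\kappa)$ for every game in $\mathcal U$. The derivative there has a simple eigenvalue $\Lambda=\mu^4+o(1)$, with eigenvector $e^u=e^*+o(1)$.

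Write $q-\bar q=we^u+v$, with $v$ in the complementary invariant subspace. Put $x=(w,v)$ and $|x|=|w|+|v|$, where $|v|$ is the Euclidean norm. Then $w=\omega(q-\bar q)+o(1)|x|$, and
$$F(x,\zeta)=\big(\Lambda(w+g\cdot\zeta),\;Sv+D\zeta\big)+R(x,\zeta).\tag{6}$$
Here $\|S\|$ and $\|D\|$ are $o(1)$. We have $1<|g|<2$, since $|g|^2=2\log2\,(1+\mu^{-2}+\mu^{-4}+\mu^{-6})+o(1)$. Finally, $R(0,0)=0$, and the derivative of $R$ has norm at most $C(|x|+|\zeta|)$.

For a large constant $C_\mu$ depending only on $\mu$, define
$$\mathcal R=\{-2m\le w\le2\mu r,\ |v|\le C_\mu m+\max(w,0)\},\qquad\mathcal X=\mathcal R\cap\{w\le-m/2\}.$$

**Lemma 5.** *Suppose a lap starts at the profile $(a_1,b_4)$, with $x\in\mathcal R$ and $|\zeta|\le10m$.*

*(i) If $w\ge2r/\mu$, it reaches $\pi^-$. If $2r/\mu^3\le w\le r/(2\mu)$, it reaches $\pi^+$.*

*(ii) If $w\le r/(2\mu^3)$, there are two possibilities. Either the lap is regular and ends in $\mathcal R$, or player 1 adopts $a'$. The second requires $F_w(x,\zeta)<-m/2$. In that case the process returns to $(a_1,b_4)$ at a point of $\mathcal X$, except with probability at most $\exp(-m^{3/2}/(C\beta))$.*

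*Proof.* Let $\Delta_n$ be the deviation of the $n$-th long stage from its length on the orbit, as computed by $F$. Linear and quadratic errors are all $o(1)(|w|+m)$. By (5),
$$\Delta_n=-(-\mu)^nw+O(\mu^4m)+o(1)(|w|+m),\qquad\Delta_4=-F_w(x,\zeta)+o(1)(|w|+m).$$

*The exit timers.* By (3), player 2 adopts $c_n$ if round $n$ is late by more than $r$ on its clock, after correcting for the timer's initial displacement. The clock noise is at most $Cm=o(r)$. For $n\ge2$, equation (4) shows that the short stage and the timer contribute $o(1)(|w|+m)$. For $n=1$ they contribute at most a further $3|v|\le3\max(w,0)+o(r)$.

Hence $c_1$ is adopted if $w\ge2r/\mu$, and is not adopted if $w\le r/(2\mu)$. In the latter case $c_2$ is not adopted, because $\Delta_2\le o(r)$. Next, $c_3$ is adopted if $w\ge2r/\mu^3$, and is not adopted if $w\le r/(2\mu^3)$. In the latter case $c_4$ is not adopted, because $\Delta_4\le o(r)$. This proves (i) and excludes exits in (ii).

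*The action $a'$.* In the limiting linearization, $a'$ and $a_4$ have equal displacements in round 4. By (3), $a'$ overtakes $a_4$ at a delay of $m+o(1)(|w|+m)$.

If $w\ge40m$, then $\Delta_4<-w$ and the lap is regular. Otherwise all errors are $o(m)$. The lap is then regular if $\Delta_4<m-o(m)$, and uses $a'$ if $\Delta_4>m+o(m)$. In particular, it is regular if $F_w\ge-m/2$.

A regular lap ends with $-m-o(m)\le w^+\le2\mu r$ and $|v^+|=o(1)(|w|+m)$. Also $w^+\ge w$ if $w\ge40m$. So it ends in $\mathcal R$.

If $a'$ is adopted, then $\Delta_4\le23\mu^4m$. At that moment $q-\bar q=(2f_1,0)m+o(m)$, so $w=-m+o(m)$. At delay $t=O(\mu^4m)$, the advantages of $a_1$ and $a'$ over $a_4$ are
$$2y(t-\Delta_4+o(m))\quad\text{and}\quad y(t-m+o(m)).$$
Thus $a_1$ takes over after a further time $s=2(\Delta_4-m)+o(m)\le50\mu^4m$. By Hoeffding's inequality, player 2's clock advances by $s+O(m^{5/4})$, except with the stated probability.

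During this interval the targets are those of $(a_1,b_4)$, up to $O(\kappa)$. So the state moves with the velocity of the orbit at $\bar q$, up to $o(1)$. In the limit, this velocity is $2f_1$ for player 1 and $e(b_1)-e(b_4)$ on player 2's cycle actions. The functional $\omega$ vanishes on it. The lap therefore ends with $w^+=-m+o(m)$ and $|v^+|=O(\mu^5m)$. Taking $C_\mu$ to be a large multiple of $\mu^5$ puts this point in $\mathcal X$. ∎

### B.4 One Attempt

Let $\theta'$ be the fractional part of $\log(\sigma^2\mu^3/(mr))/\log\Lambda$. Assume that it has distance at least $\eta/2$ from $\{0,\frac12,1\}$. Call $\pi^+$ *favored* if $\theta'<\frac12$, and $\pi^-$ otherwise.

Put $J=\lceil\log_2(1/\beta)\rceil$. An *attempt* starts at the profile $(a_1,b_4)$ and a point $x_0\in\mathcal X$, and lasts at most $J$ laps. It *restarts* as soon as a lap ends in $\mathcal X$. It *succeeds* if it first reaches the favored equilibrium. Otherwise it *fails*.

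**Lemma 6.** *For every $x_0\in\mathcal X$,*
$$\mathbb P(\text{success})\ge\tfrac12e^{-3m^2/\sigma^2},\qquad\mathbb P(\text{failure})\le\tfrac\eta2\,\mathbb P(\text{success}).$$

*Proof.* Draw the lap noises $\zeta_j=\sigma Z_j$ for $0\le j<J$ in advance, and put $\zeta_j=0$ for $j\ge J$.

*Step 1: the critical orbit.* We use the Lyapunov–Perron method. Let $\tilde R$ be $R$ composed with the radial retraction onto $\{|x|+|\zeta|\le(C_\mu+50)m\}$. It is bounded by $Cm^2$ and has Lipschitz constant $Cm$. Consider the equations
$$\hat w_n=-\sum_{j\ge n}\Lambda^{n-j}\big(g\cdot\zeta_j+\Lambda^{-1}\tilde R_w(\hat x_j,\zeta_j)\big),$$
$$\hat v_n=S^nv_0+\sum_{j<n}S^{n-1-j}\big(D\zeta_j+\tilde R_v(\hat x_j,\zeta_j)\big).$$
The kernels are bounded by $2^{1-|n-j|}$. The right-hand side is therefore a contraction in $\ell^\infty$, in $\ell^1$, and in each weighted norm $\sup_n(3/2)^{|n-j|}|x_n|$. So there is a unique bounded solution, and
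$$\sum_n|\hat x_n|\le C\Big(m+\sum_j|\zeta_j|\Big).\tag{7}$$
Moreover, $\hat x_n$ is Lipschitz in $\zeta_j$ with constant $C(2/3)^{|n-j|}$. It follows that
$$W:=w_0-\hat w_0=w_0+\sum_j\Lambda^{-j}g\cdot\zeta_j+E,\tag{8}$$
where $|E|\le Cm^2$ and $E$ is Lipschitz in $\zeta_j$ with constant $Cm(2/3)^j$.

If all $|\zeta_j|\le10m$, then $|\hat w_n|\le21m$ and $|\hat v_n|\le(C_\mu+1)m$. The truncation is then inactive, and $\hat x_{n+1}=F(\hat x_n,\zeta_n)$.

*Step 2: separation from the critical orbit.* Suppose that all $|\zeta_j|\le10m$ and $|W|\ge\beta/\sqrt m$. Put $d_n=x_n-\hat x_n$, so that $d_0=(W,0)$. By (6),
$$\big|F(x_n,\zeta_n)-\hat x_{n+1}-(\Lambda d_n^w,Sd_n^v)\big|\le C\big(|\hat x_n|+|\zeta_n|+|d_n|\big)|d_n|.\tag{9}$$
A regular lap adds an error $O(\beta)$. As long as the laps are regular and start in $\mathcal R$, induction gives $|d_n^v|\le|d_n^w|$ and
$$d^w_{n+1}=\Lambda d_n^w(1+\varepsilon_n),\qquad|\varepsilon_n|\le C\big(|\hat x_n|+|\zeta_n|+|d_n|+2^{-n}\sqrt m\big)=o(1).\tag{10}$$
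In particular, $d_n^w$ keeps the sign of $W$ and at least doubles in modulus in each lap.

If $W\le-\beta/\sqrt m$, then $w_n\le21m$ throughout, so Lemma 5(ii) applies to every lap. After $J$ laps without a restart we would have $w_J\le21m-m^{-1/2}$, which lies outside $\mathcal R$. The attempt therefore restarts, barring the exceptional event of Lemma 5(ii).

*Step 3: conditioning on a crossing.* Let $\mathcal E=\{W>-\beta/\sqrt m\}$ and $Y=g\cdot Z_0/|g|$. By (8), $W$ increases in $Y$ with slope $\sigma|g|(1+O(Cm))$. Hence $\mathcal E=\{Y>Y_c\}$, where $Y_c$ is a function of the Gaussian coordinates independent of $Y$. It satisfies
$$\sigma|g|Y_c=|w_0|-\sum_{j\ge1}\Lambda^{-j}g\cdot\zeta_j+O(Cm^2).\tag{11}$$
For $j\ge1$, it is Lipschitz in $Z_j$ with constant $\ell_j=2\Lambda^{-j}+Cm(2/3)^j$.

The sum in (11) is nonnegative with probability $1/2$, and then $Y_c\le2.1m/\sigma$. Thus
$$\mathbb P(\mathcal E)\ge e^{-3m^2/\sigma^2}.\tag{12}$$
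By comparison, $\mathbb P(|\zeta_j|>10m)\le e^{-49m^2/\sigma^2}$.

Let $\|\cdot\|$ be the $L^2$ norm conditional on $\mathcal E$. Splitting at $|Y|=3m/\sigma$ and using (12) gives $\|Y\|\le4m/\sigma$. For $1\le j<J$, Gaussian integration by parts in $Z_j\in\mathbb R^{16}$ gives
$$\mathbb E\big[|Z_j|^2(1-\Phi(Y_c))\big]=16\,\mathbb P(\mathcal E)-\mathbb E\big[\varphi(Y_c)\,Z_j\cdot\nabla_jY_c\big].$$
Now $\varphi(Y_c)$ is the conditional expectation of $Y\mathbf 1_{\mathcal E}$ given the other coordinates. So $\|Z_j\|^2\le16+\ell_j\|Y\|\|Z_j\|$, and hence $\|Z_j\|\le4+\ell_j\|Y\|$. Therefore
$$\mathbb E\Big[\sum_{j\ge1}|\zeta_j|\ \Big|\ \mathcal E\Big]\le4J\sigma+4m\sum_{j\ge1}\ell_j\le\frac{10m}\Lambda.$$
By Markov's inequality, the bound
$$\sum_{j\ge1}|\zeta_j|\le m/8\tag{13}$$
holds with conditional probability at least $1-80/\Lambda$.

On the event (13), equation (11) gives $m/5\le\sigma Y_c\le2.1m$, so $Y_c\to\infty$ as $\alpha\to0$. Given $\mathcal E$ and the other coordinates, $Y_c(Y-Y_c)$ then converges uniformly in law to a standard exponential variable. Moreover,
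$$W+\frac\beta{\sqrt m}=\frac{\sigma^2}m\,\rho\,Y_c(Y-Y_c)\qquad\text{with }\rho\in[0.4,11].$$
Also $\beta/\sqrt m=o(\sigma^2/m)$. Hence there is $H$, depending only on $\eta$, such that
$$\frac{\sigma^2}{Hm}\le W\le\frac{H\sigma^2}m\tag{14}$$
holds with probability at least $1-\eta/8$, given $\mathcal E$ and (13).

Choose $\mu$ so large that $80/\Lambda\le\eta/16$ and $\Lambda^{\eta/2}\ge9H$. Let $\mathcal G\subset\mathcal E$ be the event that (13), (14) and $|\zeta_0|\le10m$ all hold. Then $\mathbb P(\mathcal G\mid\mathcal E)\ge1-\eta/4$.

*Step 4: the attempt succeeds on $\mathcal G$.* By (13), $|\hat w_n|\le m/3$ for $n\ge1$. Since $W>0$, inequality (9) gives $F_w(x_n,\zeta_n)\ge\hat w_{n+1}\ge-m/3$. As long as $w_n\le r/(2\mu^3)$, Lemma 5 therefore makes the lap regular, and there is no restart.

The distances $|d_n|$ grow geometrically and are at most $Cr$. Together with (7) and (13), this gives $\sum_n|\varepsilon_n|\le C(r+\sqrt m)=o(1)$. Hence
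$$w_n=(1+o(1))\Lambda^nW+o(r).$$

Let $n^*$ be the integer with $\Lambda^{n^*}\sigma^2/m=\Lambda^{\theta'}r/\mu^3$. For small $\alpha$ we have $1\le n^*<J$. By (14), up to an error $o(r)$, the value $w_n$ is within a factor $2H$ of $\Lambda^{\theta'+n-n^*}r/\mu^3$. Using $\Lambda^{\eta/2}\ge9H$ and $\Lambda^{1/2}=\mu^2+o(1)$, we obtain:

- $w_n\le r/(2\mu^3)$ for all $n<n^*$;
- $2r/\mu^3\le w_{n^*}\le r/(2\mu)$ if $\theta'<\frac12$;
- $w_{n^*}\ge2r/\mu$ if $\theta'>\frac12$.

By Lemma 5(i), the attempt succeeds.

*Step 5: comparison.* Steps 3 and 4 give $\mathbb P(\text{success})\ge(1-\eta/4)\mathbb P(\mathcal E)$. By Step 2,
$$\mathbb P(\text{failure})\le\tfrac\eta4\mathbb P(\mathcal E)+Je^{-49m^2/\sigma^2}+Je^{-m^{3/2}/(C\beta)}.$$
For small $m$ we have $m^{3/2}/(C\beta)\ge4m^2/\sigma^2$. By (12), the right-hand side is then at most $\frac\eta3\mathbb P(\mathcal E)$ for small $\alpha$. Both claims follow. ∎

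### B.5 Proof of Theorem 2

*Part (i).* Throughout $\mathcal U$, player 1's best responses are $a_{n+2}$ to $b_n$, $a_1$ to $c_1$ and $c_2$, $a_3$ to $c_3$ and $c_4$, and $a_1$ to every start action. Player 2's best responses are $c_n$ to $a_n$, $c_1$ to $a'$, and a start action to every start action. Along a best-response path the players alternate. Following this list, every path ends at $\pi^+$ or $\pi^-$ within four steps.

*Part (ii).* We first show that the process enters $\mathcal X$. Take $M=\lceil104/\eta\rceil$. Both players begin with start actions with probability at least $1-13/M\ge1-\eta/8$. So there is $\eta_1=\eta_1(\eta)>0$ such that, with probability at least $1-\eta/4$, each player's best start action leads all its core actions by $\eta_1Q$. Assume this event.

Player 2 keeps using start actions as long as player 1 does, because they also lead in its target. At clock time $t$, player 1's lead is at least $e^{-t}\eta_1Q-2\delta$. It therefore cannot switch to a core action before $e^{-t}Q\le2\delta/\eta_1$. It does switch by a time bounded independently of $\alpha$, since its start actions have targets below that of $a_1$.

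Up to that time the two clocks differ by at most 1, with probability tending to one as $\alpha\to0$. At the switch, all Q-values of both players are then within $O(\delta/\eta_1)$ of their targets. Since $\delta$ is chosen after $m$, player 1 adopts $a_1$, and it keeps $a_1$ while player 2 uses start actions. Player 2's start actions now have targets about 1 below those of all its core actions. So it adopts $b_4$ within clock time $O(\delta/\eta_1)$.

At this moment the core Q-values are $q^\circ+o(m)$. Since $\omega(q^\circ-q^*)=-m+o(m)$, the state lies in $\mathcal X$. Start actions never become greedy again, because their values and their targets are below those of a core action.

Put $\nu=\mu^3/(mr)$ and $\bar\Lambda=2\mu^4$. Since $\beta/\alpha\to1$, the phases $\theta$ and $\theta'$ differ by less than $\eta/2$ for small $\alpha$, whenever $\theta$ lies in one of the two stated intervals.

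Apply Lemma 6 to successive attempts, using the strong Markov property. The success probability is bounded below, so almost surely some attempt does not restart. The first such attempt fails with probability at most $\eta/2$. Adding the probability of not entering $\mathcal X$ gives a total error of at most $\eta$. ∎

### B.6 Proof of Corollary 3

Equilibria are absorbing for (1). So for all large $n$, the soft inertial dynamics play $\pi$ in batch $n$ with probability at least $1-3\eta/2$.

Almost surely, no two Q-values of a player tie during these $n$ batches. Indeed, for each of the finitely many histories, a Q-value difference is a nonconstant affine function of the initial values.

We use the within-batch concentration lemma of Martucci et al. (2026, Appendix B.1). It states that, as $K\to\infty$, the Expected SARSA estimate converges in probability to the target, uniformly over initial values in $[-Q,Q]$ and over acting profiles. Its reachability assumption is trivial with one state.

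Run SDES and (1) with the same initial values and inertia draws. By induction over the batches, their first $n$ profiles agree with probability tending to one as $K\to\infty$. ∎
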